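\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Img}{Im}

\title{Nonlinear Multi-Channel Factor Analysis: Generic Identifiability of Compact Analytic Models with More Factors than Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-channel factor analysis explains $n$ measurements, grouped into channels of sizes $n_c$, by $r_0$ factors common to all channels and $r_c$ factors distinct to channel $c$. Stanton et al.\ \cite{stanton} gave identifiability conditions for linear loadings. This paper treats unknown nonlinear loadings, without assuming that the channels determine the factors, either singly or jointly. The loadings and factor densities are real-analytic, the factors range over compact connected manifolds without boundary, and all models are parameterized without redundancy. The noise is Gaussian with unknown covariance or, more generally, has a zero-free entire moment generating function. Suppose there are at least two channels, $1\le r_c\le n_c-1$ for all $c$, $r_c\le n_c-2$ for some $c$, and
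\[
r_0+\max_c r_c\le n-2 .
\]
We prove that a generic model is then determined by its distribution, up to reparameterization of the factors, among all models with the same channels and factor numbers. The total number of factors can approach $2n$. The geometry of signal and interference is already determined by the convex hull of the noise-free support, and for this statement the bound is sharp to within one factor. Among generic models meeting these conditions, the factor numbers and the grouping into channels are also identified.
\end{abstract}

\section{Introduction}

Multi-channel factor analysis (MFA), introduced by Ram\'irez et al.\ \cite{ramirez}, separates observations from several sensor arrays into a signal shared by the arrays, interference confined to each array, and noise. The separation is meaningful only if the data determine it. Stanton et al.\ \cite{stanton} proved that they generically do, provided the loadings are linear and the factor numbers are small enough.

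One feature distinguishes their result from the theory of canonical correlation analysis (CCA). A channel may be driven by more factors than it has measurements, $r_0+r_c>n_c$, so that it cannot be inverted on its own. This is the situation in which combining channels matters most. It raises the question of how far invertibility can be dispensed with when the sensor responses are nonlinear and unknown. Nonlinear multi-view theory typically assumes that each channel is an invertible function of its factors \cite{kugelgen,lyu,yao}, or that the stacked channels are an invertible function of all factors \cite{thought,diverse}. Either assumption limits the total number of factors to the number $n$ of measurements.

This paper removes both assumptions for real-analytic models with compact factor spaces. The quantity to be compared with $n$ turns out to be the number of factors acting on \emph{one} channel, rather than the total. For instance, three channels of $15$ measurements generically identify a model with $30$ common factors and $13$ distinct factors per channel. Among nonredundant models (Section~\ref{sec:nonred}), and under Condition~\ref{cond:main}, whose main requirement is $r_0+\max_c r_c\le n-2$, the contributions are
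\begin{enumerate}
\item Generic separation of signal and interference from the convex hull of the noise-free support, with a bound that cannot be raised by more than one.
\item Generic global identifiability of the whole model against every competitor with the same channels and factor numbers, and consistent estimation over compact families.
\item Identifiability of the factor numbers and the channel partition among generic models.
\end{enumerate}

\subsection{Notation}
Analytic means real-analytic. The column space of a matrix $B$ is $\Img B$, and FCR stands for full column rank. Orthogonal complements refer to the form $a^\tran b$. Multi-indices are written $\alpha$, with unit multi-indices $e_l$. A tilde marks objects belonging to a competing model.

\section{Model}

\subsection{Description}
The indices $1,\dots,n$ are partitioned into channels $I_1,\dots,I_C$ of sizes $n_1,\dots,n_C$. The measurements in channel $c$ are
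\begin{equation}\label{eq:model}
x_c=F_c(f,g_c)+u_c .
\end{equation}
The common factor $f$ and the distinct factors $g_1,\dots,g_C$ are independent. They have positive analytic densities on manifolds $M_0,M_1,\dots,M_C$ of dimensions $r_0,r_1,\dots,r_C$. Each of these is a compact connected analytic submanifold of a Euclidean space, without boundary. Examples are tori of phases, spheres of directions and groups of rotations. The loading $F_c:M_0\times M_c\to\R^{n_c}$ is analytic.

Write $z=(f,g_1,\dots,g_C)$ and $d=r_0+\sum_{c\ge1}r_c$. Let $y=F(z)$ be the stacked noise-free measurements, with scalar entries $y_i=F^i(z)$.

The noise $u$ is independent of $z$ and has mean zero. Its moment generating function is assumed to extend to an entire function without zeros. This covers every Gaussian law, and every infinitely divisible law with all exponential moments, such as Gaussian noise plus shot noise. The manifolds, densities, loadings and noise law are all unknown.

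\subsection{Covariance Specification}
Define the signal as $s=E[y\mid f]$ and the interference as $y-s$. The channels of $y$ are independent given $f$, so
\begin{equation}\label{eq:cov}
\Var(x)=R_{ss}+R_{ii}+\Phi ,
\end{equation}
where $R_{ss}=\Var(s)$, $\Phi=\Var(u)$, and $R_{ii}=E[\Var(y\mid f)]$ is block diagonal. This is the decomposition sought in \cite{ramirez,stanton}, except that the summands need not have low rank.

\subsection{Nonredundant Parameterizations}\label{sec:nonred}
For fixed $f$, the interference moves channel $c$ over the set $L_c(f)=F_c(f,M_c)$. We call $L(f)=\prod_cL_c(f)$ the \emph{leaf} of $f$. A model is \emph{nonredundant} if
\begin{itemize}
\item[(N1)] $F_c(f,\cdot)$ is an embedding for every $f$ and $c$;
\item[(N2)] distinct values of $f$ have distinct leaves, and for each nonzero tangent vector $v$ at any $f$, some $\partial_vF_c(f,g_c)$ is not tangent to $L_c(f)$.
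\end{itemize}
Some such normalization is needed. If $f$ is a uniform angle, for example, replacing $f$ by $2f$ in \eqref{eq:model} does not change the distribution.

Distinct leaves may intersect, and nonredundancy places no limit on $r_0$. To see this, let $1\le r_c<n_c$ and let $M_c$ be the unit sphere of $\R^{r_c+1}\subset\R^{n_c}$. Put $F_c=g_c$ for $c>1$ and
\[
F_1(f,g_1)=\Big(1+\epsilon\sum_jf_jY_j(g_1)\Big)g_1 ,
\]
where the $f_j$ are the ambient coordinates of $M_0$ and the $Y_j$ are linearly independent polynomials on $M_1$. For small $\epsilon>0$ this model is nonredundant, and by Lemma~\ref{lem:nonred} so are all nearby models.

When $d>n$, the common factor of a nonredundant model is not a function of $y$. Indeed, on an open set where $F$ has constant rank, its fibers have positive dimension, and (N1) forces $f$ to vary along them.

\section{Identifiability}

\subsubsection{Definition}
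Two models are \emph{equivalent} if they have the same channels and noise law, and $F=\tilde F\circ\Psi$ for an analytic diffeomorphism
\begin{equation}\label{eq:Psi}
\Psi(z)=\big(\varphi(f),\psi_1(f,g_1),\dots,\psi_C(f,g_C)\big)
\end{equation}
that carries the law of $z$ to that of $\tilde z$. Such changes are unobservable, like the factor rotations of linear MFA. Equivalent models have the same joint law of $(f,x)$ up to the relabeling $\varphi$. In particular they have the same decomposition \eqref{eq:cov} and the same minimum mean square error estimate $E[s\mid x]$.

\subsubsection{Generic Identifiability}
Let $\cP_N$ be the finite-dimensional space of maps $P=(P_1,\dots,P_C)$ in which $P_c$ is a polynomial of degree at most $N$ in the ambient coordinates of $(f,g_c)$. Our results hold for an open set of loadings that contains $F+P$ for \emph{every} analytic $F$ and Lebesgue almost every $P\in\cP_N$, once $N$ is large. This is prevalence in the sense of \cite{hunt}, a counterpart of the null exceptional sets in \cite{stanton}.

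\subsubsection{Connections to Previous Results in FA}
Ledermann's bound \cite{ledermann} compares the numbers of unknowns and equations in single-channel factor analysis (FA). Generic local and global identifiability below that bound are due to Shapiro \cite{shapiro} and to Bekker and ten Berge \cite{bekker}. The corresponding count for linear MFA appears in \cite{ramirez}.

In \eqref{eq:model} the unknowns are functions of $r_0+r_c$ variables. The distribution is a function of $n$ variables, and the boundary of its convex support is described by a function of $n-1$ variables. This count is only a heuristic, but it suggests the following condition.

\begin{condition}\label{cond:main}
There are $C\ge2$ channels and $r_0\ge1$. Every channel has $1\le r_c\le n_c-1$, at least one has $r_c\le n_c-2$, and
\begin{equation}\label{eq:bound}
r_0+r_c\le n-2,\qquad c=1,\dots,C .
\end{equation}
\end{condition}
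The upper limits on $r_c$ in terms of $n_c$ are weaker than the within-channel Ledermann bound required in linear MFA.

\subsubsection{Identifiability in Related Multi-Channel Methods}
Results for deep CCA and contrastive learning \cite{kugelgen,lyu,yao} invert each channel, which requires $r_0+r_c\le n_c$. Zheng et al.\ \cite{thought,diverse} assume only joint invertibility, together with conditions on the supports of the true and fitted Jacobians. This requires $d\le n$. The results of \cite{gresele,han} allow corrupted views, with a componentwise or linear-additive structure preceding the nonlinearity.

Hu and Schennach \cite{hu} identify conditionally independent measurements without recovering the latent variable, and \cite{npfa} develops this approach for factor analysis. Their argument uses three groups of measurements and assumes that certain conditional expectation operators are injective, in the competing model as well as the true one. Here two channels suffice, and no such injectivity is assumed. In exchange, we require analyticity and compact factor spaces.

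\subsection{Separation of Signal and Interference}

The argument starts at the edge of the support. For a direction $\xi\in\R^n$, a maximizer of $\xi^\tran F(z)$ satisfies
\begin{equation}\label{eq:crit}
\xi^\tran J=0,\qquad J=\partial F/\partial z .
\end{equation}
We work in a product of analytic charts, so that $z\in\R^d$. Let $S_c\subset\{1,\dots,d\}$ index the coordinates of $(f,g_c)$, and let $H$ be the Hessian of $\xi^\tran F$ in $z$.

A \emph{branch} is a germ of an analytic solution $\xi\mapsto z(\xi)$ of \eqref{eq:crit}. Along a branch, the coordinates $z_l$, the measurements $y_i$ and the derivatives $y_{i,\alpha}=\partial_z^\alpha F^i$ are functions of $\xi$. Write $\nabla$ for the gradient in $\xi$, and set
\[
E_c=\operatorname{span}\{\nabla z_l:\ l\in S_c\},
\]
the span being taken over the field of meromorphic germs.

Consider real polynomials in $\xi$, $z$ and the symbols $y_{i,\alpha}$, where $i\in I_c$ and $\alpha$ is supported on $S_c$. All other $y_{i,\alpha}$ are zero. Such a polynomial is \emph{nontrivial} if it is nonzero at some real solution of \eqref{eq:crit} with all $\xi_i\ne0$. The main technical result is the following.

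\begin{proposition}[Local Rigidity]\label{prop:local}
Under Condition~\ref{cond:main} there is a nontrivial polynomial $\Pi$, divisible by $\det H$ and depending only on the channels and factor numbers, with the following properties on every branch along which $\Pi\not\equiv0$.
\begin{enumerate}
\item[(a)] $\dim E_c=r_0+r_c$, and $\nabla y_i\in E_c$ if and only if $i\in I_c$.
\item[(b)] Let $\tilde F$ be an analytic loading with any channel partition and with each factor number at most $n$. If it has a branch with $\tilde F(\tilde z(\xi))=F(z(\xi))$, then each $E_c$ is contained in some $\tilde E_{c'}$.
\item[(c)] If analytic functions $w_c(f,g_c)$ satisfy $\sum_cw_c=0$ along the branch, then every $\partial w_c/\partial g_c$ vanishes along it.
\end{enumerate}
\end{proposition}

All proofs are in the Appendix. The proof of Proposition~\ref{prop:local} adapts an idea from tensor identifiability: if a generic object has two decompositions, their first-order variations must be compatible \cite{chiantini}. We express variations by K\"ahler differentials, following Johnson \cite{johnson}, and compare them by the filtration argument that underlies characteristic varieties \cite[App.~D]{hotta}. In the language of web geometry \cite{pereira}, part (c) excludes abelian relations.

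For given $n$, finitely many partitions and factor numbers satisfy Condition~\ref{cond:main}. Fix a direction $\xi^0$ with nonzero entries such that none of the corresponding polynomials $\Pi(\xi^0,\cdot)$ vanishes identically on the solutions of \eqref{eq:crit}. Call a model \emph{generic} if it satisfies Condition~\ref{cond:main}, the function $(\xi^0)^\tran F$ has a unique maximizer, and $\Pi\neq0$ there in some product chart. This definition does not involve the densities or the noise.

\begin{proposition}[Genericity]\label{prop:generic}
Under Condition~\ref{cond:main} there is an $N_0$, depending only on the channels and factor numbers, such that the generic loadings form an open set in the $C^{N_0}$ topology. For every analytic $F$ and every $N\ge N_0$, the loading $F+P$ is generic for almost every $P\in\cP_N$.
\end{proposition}

\begin{theorem}[Separation]\label{thm:sep}
Let $F$ be generic and nonredundant. Let $\tilde F$ be any nonredundant loading with the same channels and factor numbers, possibly on other manifolds. If the images of $F$ and $\tilde F$ have the same convex hull, then $F=\tilde F\circ\Psi$ for an analytic diffeomorphism $\Psi$ of the form \eqref{eq:Psi}. In particular, the two models have the same leaves.
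\end{theorem}

In this theorem, the right side of \eqref{eq:bound} cannot be raised to $n$.

\begin{proposition}[Sharpness to Within One]\label{prop:sharp}
Let the factor spaces be spheres, with $1\le r_c<n_c$ for every channel and $r_0+r_1\ge n$, and let $N\ge1$. For almost every nonredundant $F\in\cP_N$ there is a nonredundant polynomial loading on the same spheres with the same convex hull and a different family of leaves.
\end{proposition}

\subsection{Isolation of the Noise}
Because $y$ is bounded, isolating the noise needs no condition on the factor numbers. The following is a consequence of Hadamard's factorization theorem. Related uses of entire functions in deconvolution appear in \cite{gassiat}.

\begin{proposition}\label{prop:noise}
In model \eqref{eq:model}, the law of $x$ determines the laws of $y$ and $u$.
\end{proposition}

\subsection{Global Identifiability}
Theorem~\ref{thm:sep} leaves open how probability is distributed among and along the leaves. When $d>n$ this cannot be read from the density of $y$ by a change of variables. We recover it by tilting the distribution toward the edge of its support, in the spirit of identification at infinity \cite{chamberlain}, and applying Proposition~\ref{prop:local}(c) again.

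\begin{theorem}[Global Identifiability]\label{thm:main}
Let a model be generic and nonredundant. Then every nonredundant model with the same channels, the same factor numbers and the same law of $x$ is equivalent to it.
\end{theorem}

The competitor in Theorem~\ref{thm:main} need not be generic. If it is, the structure of the model need not be specified in advance.

\begin{theorem}[Channels and Factor Numbers]\label{thm:order}
Suppose two generic models, each satisfying Condition~\ref{cond:main} with its own channel partition and factor numbers, have the same law of $x$. Then, up to the order of the channels, their partitions and factor numbers agree. If both are nonredundant, they are equivalent.
\end{theorem}

\section{Asymptotics}

\subsection{Estimation}
Consider a family of nonredundant models with Gaussian noise, with fixed channels and factor spaces, indexed by a compact metric space $\Theta$. Assume that the loadings, densities and noise covariance depend continuously on $\theta\in\Theta$ in the uniform norm. The space $\Theta$ may be infinite-dimensional.

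Let $\chi_\theta$ be the characteristic function of $x$ under $\theta$, and let $\hat\chi_T$ be the empirical characteristic function of $T$ independent observations. With $\|\cdot\|$ the $L^2$ norm for the standard Gaussian measure on $\R^n$, let $\hat\theta_T$ minimize $\|\hat\chi_T-\chi_\theta\|$ over $\Theta$.

\subsection{Asymptotic Properties}
\begin{theorem}[Consistency]\label{thm:cons}
If the observations come from a generic model $\theta_0\in\Theta$, then almost surely every limit point of $\hat\theta_T$ is equivalent to $\theta_0$, and the fitted $R_{ss}$, $R_{ii}$ and $\Phi$ converge to their true values.
\end{theorem}

\section{Numeric Comparison of Conditions}

Table~\ref{tab} lists the largest $r_0$ allowed by several conditions for three equal channels. The first two settings are taken from \cite{stanton}. The linear rows concern a different model class and use only second moments. The two invertibility rows are dimensional ceilings for any result that makes the stated assumption.

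\begin{table}[h]
\caption{Largest common factor number for $C=3$ equal channels.}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
$(n_c,r_c)$ & $(8,2)$ & $(15,5)$ & $(15,13)$\\
\hline
Linear, global guarantee \cite{stanton} & 9 & 14 & none\\
Linear, necessary count \cite{ramirez} & 12 & 23 & none\\
Each channel invertible & 6 & 10 & 2\\
Channels jointly invertible & 18 & 30 & 6\\
Condition~\ref{cond:main} & 20 & 38 & 30\\
\hline
\end{tabular}
\end{table}

The gain is largest under heavy interference. With equal channels, one more channel raises the joint invertibility ceiling by $n_c-r_c$, whereas it raises the bound \eqref{eq:bound} on $r_0$ by $n_c$.

\section{Discussion}

For generic compact analytic models under Condition~\ref{cond:main}, the decomposition into signal, interference and noise is unique among nonredundant models, even when the factors cannot be recovered from noise-free data. Theorem~\ref{thm:order} also shows that order selection, raised as an open direction in \cite{stanton}, is well posed at the population level within this generic class.

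Several limits should be kept in mind. Proposition~\ref{prop:sharp} concerns the convex hull only. We do not prove that any bound on $r_0$ is necessary for Theorem~\ref{thm:main}. The case $r_0+\max_cr_c=n-1$ is left open, as is the case in which every $r_c=n_c-1$. The polynomial $\Pi$ and the degree $N_0$ are shown to exist but are not computed. Finally, the proofs rely on the edge of the support and on analytic continuation. They give no convergence rate, and they do not cover merely smooth loadings or Gaussian factors.

\section*{Appendix\\Proofs of Propositions 1--4 and Theorems 1--4}

\begin{lemma}\label{lem:identity}
Let $L$ and $\tilde L$ be compact connected analytic submanifolds of a Euclidean space, without boundary and of equal dimension. If a nonempty open subset of $L$ lies in $\tilde L$, then $L=\tilde L$.
\end{lemma}
\begin{proof}
The set of points of $L$ near which $L\subset\tilde L$ is open and nonempty. It is also closed, because $\tilde L$ is closed and locally defined by analytic equations. Hence $L\subset\tilde L$, and then $L$ is open and closed in $\tilde L$.
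\end{proof}

\begin{lemma}\label{lem:nonred}
Nonredundancy is an open condition in the $C^1$ topology. For a nonredundant model and all large $k$, the map
\[
m_k(f)=\Big(\int_{L_c(f)}y^\beta\,d\mathrm{vol}\Big)_{c,\ |\beta|\le k}
\]
is an analytic embedding of $M_0$.
\end{lemma}
\begin{proof}
By compactness, (N1) and the second part of (N2) are open. Suppose loadings $F^{(j)}\to F$ have equal leaves at $f_j\ne f_j'$. Along a subsequence, both points tend to the same $f$ by (N2), and the direction of $f_j'-f_j$ tends to some $v$. For each $c$ and $g\in M_c$ there are $g_j$ with $F^{(j)}_c(f_j',g_j)=F^{(j)}_c(f_j,g)$, and (N1) gives $|g_j-g|=O(|f_j'-f_j|)$. Dividing by $|f_j'-f_j|$ shows that $\partial_vF_c(f,g)$ is tangent to $L_c(f)$, contrary to (N2).

By (N1) the moments are analytic in $f$. Taken together they determine the leaf, so they separate points. Given $v\ne0$, choose $c$ for which the normal component $V$ of $\partial_vF_c$ is not identically zero. Let $a$ be a smooth function vanishing on $L_c(f)$, with gradient $V$ there. Then $\partial_v\int_{L_c(f)}a\,d\mathrm{vol}=\int|V|^2d\mathrm{vol}>0$. Approximating $a$ by polynomials in $C^1$ shows that some moment has nonzero derivative along $v$. By compactness, finitely many moments give an immersion, which separates nearby points. Finitely many more separate the remaining pairs.
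\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
\emph{Step 1: Reduction to algebraically independent derivatives.}
When all $\xi_i\ne0$, the $d$ equations \eqref{eq:crit} can be solved for $d$ of the symbols $y_{i,e_l}$. Call the remaining symbols, together with $\xi$ and $z$, \emph{free}. A polynomial is nontrivial exactly when this substitution makes it a nonzero rational function of the free symbols. So products of nontrivial polynomials are nontrivial. The polynomial $\det H$ is nontrivial, because $H$ can be made the identity.

Suppose the proposition is false. Then each nontrivial multiple $\Pi$ of $\det H$ has a counterexample: a branch along which $\Pi\not\equiv0$ and one of (a)--(c) fails. Its data lie in a field of meromorphic germs with derivations $D_j=\partial/\partial\xi_j$. Choose an ultrafilter on the set of these polynomials that contains, for each $\Pi$, the set of nontrivial multiples of $\Pi$. Let $K$ be the ultraproduct of the fields. By \L{}o\'s's theorem \cite{chang}, a first-order statement holds in $K$ exactly when it holds on a set of factors belonging to the ultrafilter.

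Thus $K\supset\R$ is a field with commuting derivations $D_1,\dots,D_n$. It contains elements $\xi_j$, $z_l$, $y_{i,\alpha}$ satisfying \eqref{eq:crit}, with $\nabla\xi_j$ the $j$th unit vector and
\begin{equation}\label{eq:chain}
D_jy_{i,\alpha}=\sum_ly_{i,\alpha+e_l}D_jz_l .
\end{equation}
No nontrivial polynomial vanishes on these elements, so the free symbols are algebraically independent over $\R$.

There are finitely many types of failure, each expressed by the vanishing or nonvanishing of finitely many minors. Hence one type occurs in $K$. If it concerns (b) or (c), then $K$ also contains the corresponding $\tilde z$ and derivatives of $\tilde F$, or the derivatives of the $w_c$, with the assumed identities and the analogues of \eqref{eq:chain}. We obtain a contradiction by proving (a)--(c) in $K$.

Identify $X\in K^n$ with the derivation $\sum_jX_jD_j$. Then $X\in E_c^\perp$ means that $Xz_l=0$ for all $l\in S_c$.

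\emph{Step 2: Proof of (a).}
Write $J=[A\ B_1\cdots B_C]$ according to $z=(f,g_1,\dots,g_C)$. All columns lie in $\xi^\perp$, and $B_c$ vanishes outside the rows $I_c$. Since $1\le r_c<n_c$, algebraic independence shows that $B_c$ is FCR and has no zero row within $I_c$. It also shows that $H$ and its blocks $H_{cc}$ are invertible. The blocks $H_{cc'}$ between different channels are zero.

Differentiating \eqref{eq:crit} gives
\begin{equation}\label{eq:dz}
H\,\frac{\partial z}{\partial\xi}+J^\tran=0 .
\end{equation}
Put $G=A-\sum_cB_cH_{cc}^{-1}H_{c0}$. Block elimination in \eqref{eq:dz} yields
\begin{align*}
\Big(H_{00}-\sum_cH_{0c}H_{cc}^{-1}H_{c0}\Big)\frac{\partial f}{\partial\xi}&=-G^\tran,\\
H_{cc}\frac{\partial g_c}{\partial\xi}&=-B_c^\tran-H_{c0}\frac{\partial f}{\partial\xi}.
\end{align*}
Hence $E_c=\Img G+\Img B_c$. Moreover, for $i\in I_c$, the gradient $\nabla y_i$ is congruent modulo $\Img G$ to $-B_cH_{cc}^{-1}\rho_i^\tran\ne0$, where $\rho_i$ is row $i$ of $B_c$.

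Let $K_1$ be the field generated over $\R$ by $\xi$, the $B_c$ and $H$. Over $K_1$, the columns of $A$, and so those of $G$, are $r_0$ independent generic vectors of the $(n-1)$-dimensional space $\xi^\perp$. By \eqref{eq:bound}, $r_0+(r_c+1)\le n-1$. Therefore $[G\ B_c\ b]$ is FCR for every $b\in K_1^n$ that lies in $\xi^\perp$ but not in $\Img B_c$. In particular $\dim E_c=r_0+r_c$, and
\begin{equation}\label{eq:outside}
b\in K_1^n\cap\xi^\perp,\quad b\notin\Img B_c\quad\Longrightarrow\quad b\notin E_c .
\end{equation}
For $i\in I_{c'}$ with $c'\ne c$, take $b=B_{c'}H_{c'c'}^{-1}\rho_i^\tran$ to get $\nabla y_i\notin E_c$. This proves (a). It follows that $E_c\not\subset E_{c'}$ for $c'\ne c$, so we can choose
\begin{equation}\label{eq:Xc}
X^{c,c'}\in E_{c'}^\perp\setminus E_c^\perp .
\end{equation}

\emph{Step 3: Variations.}
Let $\Omega$ be the $K$-vector space of K\"ahler differentials of $K$ over $\R(\xi)$, with universal derivation $\delta:K\to\Omega$. We use two standard facts. First, in characteristic zero, elements algebraically independent over $\R(\xi)$ have linearly independent differentials \cite[Sec.~16.5]{eisenbud}. Second, the rule
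\[
D_j(a\,\delta b)=(D_ja)\,\delta b+a\,\delta(D_jb)
\]
makes $\Omega$ a left module over the ring $\cD=K[D_1,\dots,D_n]$ of differential operators \cite{johnson}. Define
\[
\omega_{i,\alpha}=\delta y_{i,\alpha}-\sum_ly_{i,\alpha+e_l}\,\delta z_l ,
\]
which represents the variation of $\partial^\alpha_zF^i$ at fixed $z$. When $D_j$ is applied and \eqref{eq:chain} is used, the terms in $\delta(D_jz_l)$ cancel. What remains gives
\begin{equation}\label{eq:contact}
X\omega_{i,\alpha}=\sum_{l\in S_c}(Xz_l)\,\omega_{i,\alpha+e_l},\qquad i\in I_c .
\end{equation}
So $E_c^\perp$ annihilates the forms $\omega_{i,\alpha}$ of channel $c$. The same computation applies to $\tilde F$ and to the $w_c$.

The only linear relations among the $\delta z_l$ and $\delta y_{i,\alpha}$ are the $d$ relations obtained by applying $\delta$ to \eqref{eq:crit}. These read
\begin{equation}\label{eq:deltaz}
(H\,\delta z)_l+\sum_i\xi_i\,\omega_{i,e_l}=0 .
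\end{equation}
As $H$ is invertible, they merely express $\delta z$ in terms of the $\omega_{i,\alpha}$. Hence the $\omega_{i,\alpha}$, for $i\in I_c$ and $\alpha$ supported on $S_c$, are linearly independent over $K$.

\emph{Step 4: A claim.} Fix a channel $c$. Suppose $\theta_1,\dots,\theta_m\in\Omega$ satisfy $X^j\theta_j=0$ for some derivations $X^j\notin E_c^\perp$. We claim that $\sum_j\cD\theta_j$ contains no nonzero $K$-linear combination of the forms $\omega_{i,\alpha}$ of channel $c$.

Suppose it contains such a combination $\eta$. Let $\cD_t$ denote the operators of order at most $t$, put $\cN_t=\sum_j\cD_t\theta_j$, and choose $b$ with $\eta\in\cN_b$. Let $Q=X^1\cdots X^m$. Operators commute up to terms of lower order, so $X^j$ can be moved next to $\theta_j$, and
\begin{equation}\label{eq:drop}
Q\,\cN_t\subset\cN_{t+m-1}.
\end{equation}

The graded module $\bigoplus_t\cN_t/\cN_{t-1}$ is finitely generated over a polynomial ring. By Hilbert's basis theorem, so is its submodule $\bigoplus_t(\cD\eta\cap\cN_t)/(\cD\eta\cap\cN_{t-1})$. Represent homogeneous generators of the latter by elements $P_\nu\eta$, and let $a$ be the largest order of the $P_\nu$. Induction on $t$ gives
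\[
\cD\eta\cap\cN_t\subset\cD_{t+a}\,\eta .
\]
Together with \eqref{eq:drop}, this gives $Q^k\eta\in\cD_{a+b+k(m-1)}\eta$. For $k>a+b$ we conclude that
\begin{equation}\label{eq:low}
Q^k\eta\in\cD_{km-1}\,\eta .
\end{equation}

Now identify $\omega_{i,\alpha}$ with the monomial $\zeta^\alpha$ in coordinate $i$, so that $\eta$ becomes a nonzero vector of polynomials. By \eqref{eq:contact}, a derivation $X$ acts as multiplication by the linear form $\sum_{l\in S_c}(Xz_l)\zeta_l$, plus differentiation of the coefficients. This linear form is nonzero for each $X^j$. So $Q^k\eta$ has degree exactly $\deg\eta+km$, whereas \eqref{eq:low} makes its degree smaller. This proves the claim.

\emph{Step 5: Proof of (b).}
Both branches satisfy \eqref{eq:crit} and have the same $y$. Therefore
\[
\sum_i\xi_i\,\omega_{i,0}=\sum_i\xi_i\,\delta y_i=\sum_i\xi_i\,\tilde\omega_{i,0}.
\]
Thus the nonzero element $\sum_{i\in I_c}\xi_i\omega_{i,0}$ is a combination of the $\tilde\omega_{i,0}$ and of the $\omega_{i,0}$ from other channels. The latter are annihilated by the derivations \eqref{eq:Xc}. If $E_c$ lay in no $\tilde E_{c'}$, each $\tilde\omega_{i,0}$ would likewise be annihilated by an element of some $\tilde E_{c'}^\perp\setminus E_c^\perp$. This contradicts Step 4.

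\emph{Step 6: Proof of (c).}
Let $q\in K^d$ be the gradient of $\sum_cw_c$ with respect to $z$, and let $v=H^{-1}q$. Differentiating $\sum_cw_c=0$ and using \eqref{eq:dz} gives $Jv=0$. Put $\theta_c=\delta w_c-\sum_l(\partial w_c/\partial z_l)\,\delta z_l$, which is annihilated by $E_c^\perp$. Applying $\delta$ to $\sum_cw_c=0$ and using \eqref{eq:deltaz} gives
\begin{equation}\label{eq:abel}
\sum_c\theta_c=-v^\tran H\,\delta z=\sum_{i,l}\xi_iv_l\,\omega_{i,e_l}.
\end{equation}

Choose a channel $c$ with $r_c\le n_c-2$. Then some $b\in K_1^n\cap\xi^\perp$ is supported on $I_c$ and lies outside $\Img B_c$. By \eqref{eq:outside} there is an $X\in E_c^\perp$ with $b^\tran X\ne0$. Since $b^\tran\xi=0$, the vectors $(X_i)_{i\in I_c}$ and $(\xi_i)_{i\in I_c}$ are linearly independent.

Apply $X$ to \eqref{eq:abel}. It annihilates $\theta_c$ and the forms of channel $c$, so
\[
\sum_{i\in I_c}\sum_{l\in S_c}X(\xi_iv_l)\,\omega_{i,e_l}
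\]
lies in the $\cD$-module generated by the $\theta_{c'}$ and $\omega_{i,e_l}$ of the other channels. By \eqref{eq:Xc} and Step 4, it is zero. Hence
\[
X_i\,v_l+\xi_i\,Xv_l=0,\qquad i\in I_c,\ l\in S_c .
\]
Linear independence gives $v_l=0$ for $l\in S_c$. In particular the $f$-part of $v$ vanishes. Since $[B_1\cdots B_C]$ is FCR, $Jv=0$ now forces $v=0$. So $q=0$, which proves (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $N_0\ge2$ bound the orders of the derivatives appearing in $\Pi$. A unique maximizer with invertible Hessian persists, and moves continuously, under $C^2$-small perturbations. This gives openness.

Fix one of finitely many product charts covering the factor space. The map sending $(z,P)$ to $z$ and the derivatives $y_{i,\alpha}$ of $F+P$ at $z$, for $|\alpha|\le N_0$, is a submersion. In its target, equation \eqref{eq:crit} at $\xi^0$ together with $\Pi=0$ defines an algebraic set of codimension at least $d+1$. The preimage is therefore a finite union of manifolds of dimension less than $\dim\cP_N$, and its projection to $\cP_N$ is null.

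It remains to show that the maximizer is unique. The function $P\mapsto\max_z(\xi^0)^\tran(F+P)(z)$ is convex, hence differentiable almost everywhere. Each maximizer $z$ supplies the subgradient $P\mapsto(\xi^0)^\tran P(z)$, and distinct points supply distinct subgradients. So the maximizer is unique for almost every $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Matching branches.}
For $\xi$ in a neighborhood $U$ of $\xi^0$, the maximizer $z(\xi)$ of $\xi^\tran F$ is unique and analytic, with $\Pi\ne0$. The point $y(\xi)=F(z(\xi))$ is the only maximizer of $\xi^\tran y$ over the common convex hull, so it lies in the image of $\tilde F$.

Hence the analytic set $\{(\xi,\tilde z):\xi\in U,\ \tilde F(\tilde z)=y(\xi)\}$ projects onto $U$. An analytic set is a countable union of analytic manifolds \cite{bm}. By Sard's theorem, the projection is a submersion at some point of one of them, so it has a local analytic section $\tilde z(\xi)$. This section maximizes $\xi^\tran\tilde F$ and is therefore a branch.

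\emph{Matching channels.}
We show that $E_c=\tilde E_c$, by induction in order of decreasing $r_c$. Proposition~\ref{prop:local}(b) gives $E_c\subset\tilde E_{c'}$, and comparing dimensions gives $r_{c'}\ge r_c$. If $r_{c'}>r_c$, then $\tilde E_{c'}=E_{c'}$ by induction, which contradicts (a). So $r_{c'}=r_c$ and $E_c=\tilde E_{c'}$. This space contains $\nabla y_i$ for $i\in I_{c'}$, so (a) gives $c'=c$.

\emph{Matching common factors.}
Move to a nearby direction at which all the maps $\xi\mapsto(f,g_c)$ are submersions. Since $\tilde E_c=E_c$, the pair $(\tilde f,\tilde g_c)$ is locally an analytic function of $(f,g_c)$. In particular
\[
\tilde f=a_1(f,g_1)=a_2(f,g_2)
\]
along the branch. Apply Proposition~\ref{prop:local}(c) to each coordinate of $a_1-a_2$. It shows that $\partial a_1/\partial g_1$ vanishes along the branch, and hence on an open set of $(f,g_1)$. So locally $\tilde f=\varphi_0(f)$.

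Consequently, for $f$ in an open set, an open part of each $L_c(f)$ lies in $\tilde L_c(\varphi_0(f))$. By (N1) and Lemma~\ref{lem:identity}, $L(f)=\tilde L(\varphi_0(f))$ for these $f$.

\emph{Continuation.}
Take $k$ so large that $m_k$ and $\tilde m_k$ of Lemma~\ref{lem:nonred} are both embeddings. An open part of $m_k(M_0)$ lies in $\tilde m_k(\tilde M_0)$, so these manifolds are equal by Lemma~\ref{lem:identity}. Then $\varphi=\tilde m_k^{-1}\circ m_k$ is an analytic diffeomorphism extending $\varphi_0$. Every moment of $L_c(f)$ agrees with that of $\tilde L_c(\varphi(f))$ on an open set, and therefore on all of $M_0$. So $L_c(f)=\tilde L_c(\varphi(f))$ for all $f$. Finally, put
\[
\psi_c(f,\cdot)=\tilde F_c(\varphi(f),\cdot)^{-1}\circ F_c(f,\cdot).
\]
By (N1) these maps define an analytic diffeomorphism $\Psi$ with $F=\tilde F\circ\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
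Consider the unit vectors $\xi$ whose nonzero channel blocks are exactly those in a given set $\mathcal C$. For such $\xi$ and any $z$, equation \eqref{eq:crit} imposes $r_0+\sum_{c\in\mathcal C}r_c$ independent linear conditions on $F$. By Sard's theorem, for almost every $F$ the solutions $(\xi,z)$ form a set of dimension at most
\[
\sum_{c\in\mathcal C}n_c-1+\sum_{c\notin\mathcal C}r_c\le n-1 .
\]
So the pairs $(f,g_1)$ occurring in maximizers form a semialgebraic set of dimension less than $r_0+r_1$. Some polynomial $q(f,g_1)$, not identically zero on $M_0\times M_1$, vanishes on that set.

Let $h(\xi)=\max_z\xi^\tran F(z)$. For unit $\xi$, the function $h(\xi)-\xi^\tran F(z)$ is continuous and semialgebraic on a compact set, and $q$ vanishes wherever it does. The \L{}ojasiewicz inequality \cite[Cor.~2.6.7]{bcr} gives an integer $m\ge1$ and $\kappa>0$ with
\[
|q|^m\le\kappa\,\big(h(\xi)-\xi^\tran F(z)\big).
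\]
Adding $q^mP$ to $F_1$, for any polynomial map $P(g_1)$ with $|P|\le1/\kappa$, therefore leaves $h$ and the convex hull unchanged.

Choose $f^*$ and $r_0+1$ distinct points $g^j\in M_1$ with $q(f^*,g^j)\ne0$. By interpolation, choose $P$ linear in $t\in\R^{r_0+1}$ so that $F_1(f^*,g^j)$ is displaced by $t_j$ along a unit normal to $L_1(f^*)$. For small $t$ the new model is nonredundant by Lemma~\ref{lem:nonred}. Its leaf at $f^*$ is a normal graph over the old one, and so depends continuously and injectively on $t$ in the Hausdorff metric. The original leaves form a space homeomorphic to $M_0$, which has dimension $r_0$. By invariance of domain, they cannot include all the new leaves.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Suppose $y+u$ and $\tilde y+\tilde u$ have the same law. Fix $\xi$, put $a(\lambda)=E[e^{\lambda\xi^\tran y}]$, and define $\tilde a$ likewise. Both are entire of exponential type. The noise transforms have no zeros, so $a$ and $\tilde a$ have the same zeros with the same multiplicities. Hadamard's theorem gives $\tilde a(\lambda)=e^{b_0+b_1\lambda}a(\lambda)$. The values at $0$ agree, and so do the first derivatives because the noises are centered. Hence $a=\tilde a$. As $\xi$ is arbitrary, $y$ and $\tilde y$ have the same law. Dividing moment generating functions then identifies the noise.
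\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:noise}, the laws of $y$ and of $u$ agree in the two models. The support of $y$ is the image of the loading, so Theorem~\ref{thm:sep} provides $\Psi$.

Let $\nu$ be the law of $z$. The Jacobian of \eqref{eq:Psi} is block triangular, so the law of $\Psi^{-1}(\tilde z)$ has the form $e^w\nu$, where $w=\sum_cw_c(f,g_c)$ with each $w_c$ analytic. The map $F$ sends both $\nu$ and $e^w\nu$ to the law of $y$. Therefore, for all $t>0$,
\[
\frac{\int e^{w}\,e^{t\xi^\tran F}\,d\nu}{\int e^{t\xi^\tran F}\,d\nu}=1 .
\]
For $\xi\in U$ the maximizer of $\xi^\tran F$ is unique, so the left side tends to $e^{w(z(\xi))}$ as $t\to\infty$. Thus $w=0$ along the branch.

By Proposition~\ref{prop:local}(c), each $\partial w_c/\partial g_c$ vanishes along the branch. By (a), the branch covers an open set of $(f,g_c)$. Analyticity and connectedness then show that each $w_c$ depends only on $f$. So $w$ is an analytic function of $f$ vanishing on an open set, and $w\equiv0$. Hence $\Psi$ carries the law of $z$ to that of $\tilde z$.
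\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
By Proposition~\ref{prop:noise} the two convex hulls agree. Both models have maximizing branches at $\xi^0$, and these give the same $y(\xi)$. Applying Proposition~\ref{prop:local}(b) in both directions gives $E_c\subset\tilde E_{c'}\subset E_{c''}$. Part (a) forces $c''=c$, so $E_c=\tilde E_{c'}$. Applying (a) to both models gives $I_c=\tilde I_{c'}$ and $r_0+r_c=\tilde r_0+\tilde r_{c'}$.

As in the proof of Theorem~\ref{thm:sep}, part (c) now shows that $\tilde f$ is locally an analytic function of $f$. By (a), $\xi\mapsto\tilde f$ has generic rank $\tilde r_0$, so $\tilde r_0\le r_0$. Symmetry gives equality, and then $r_c=\tilde r_{c'}$. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By the strong law of large numbers in $L^2$ and the definition of $\hat\theta_T$, almost surely
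\[
\|\chi_{\hat\theta_T}-\chi_{\theta_0}\|\le2\,\|\hat\chi_T-\chi_{\theta_0}\|\to0 .
\]
The map $\theta\mapsto\chi_\theta$ is continuous, so every limit point of $\hat\theta_T$ has the true law of $x$. By Theorem~\ref{thm:main} it is equivalent to $\theta_0$. The three matrices in \eqref{eq:cov} are continuous in $\theta$ and constant on equivalence classes. Compactness of $\Theta$ gives their convergence.
\end{proof}

\end{document}
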